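# Coordinating Double Integrator Robots on a Street Grid: ∃ℝ-Completeness and the Limit of Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Peng and Akella showed that minimum time coordination of double integrator robots on fixed paths is convex for each passing order, provided that every robot can stop in every path segment. We determine what the exact problem becomes when this assumption fails by an arbitrarily small margin. Deciding whether the robots can meet a deadline is complete for the existential theory of the reals (∃ℝ), and deciding whether a given schedule is optimal is ∀ℝ-complete. Both results hold whether or not the passing order is prescribed. They hold for unit squares with unit speed and acceleration bounds, each moving forward along its own street of a rectangular grid, with parallel streets at least $3-\varepsilon$ apart, for any fixed $0<\varepsilon<1$. At spacing $3$, the optimal timetables for one passing order form a convex set. At spacing $3-\varepsilon$, they can have any finite simplicial complex as a retract. The results concern exact optima, with the number of robots part of the input.**

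## I. Introduction

Coordinating robots along fixed paths involves a discrete choice, the order in which they pass through each collision zone, and a continuous choice, their velocity profiles. The discrete choice is usually regarded as the hard one. Without acceleration bounds, a passing order can be checked against a deadline in polynomial time, so the problem lies in NP. With acceleration bounds, Peng and Akella [1] proved that the minimum traversal time $\tau^{min}$ of a segment is convex in the endpoint speeds. They removed the nonconvex maximum traversal time $\tau^{max}$ by assuming that robots can stop, and obtained a convex program for each order.

We ask how much the removed constraint can express. *What can be computed by robots that must slow down but have not quite enough room to stop?* We show that they can encode the solvability of any system of real polynomial inequalities.

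Our instances are street grids with one robot per street. All robots are unit squares with unit speed and acceleration bounds, and none may reverse. If parallel streets are at least $3$ apart, the stopping assumption of [1] holds automatically. For every fixed $0<\varepsilon<1$, we prove the following for spacing at least $3-\varepsilon$.

1. Meeting a deadline is ∃ℝ-complete, with a free or a prescribed passing order (Theorem 7.2).
2. Recognizing an optimal schedule is ∀ℝ-complete (Theorem 7.3).
3. The optimal timetables, all with the same passing order, can have any finite simplicial complex as a retract (Theorem 8.1).
4. With $O(n)$ robots and coordinates of $O(\log n)$ bits, the optimum can lie below an integer by a positive amount of at most $2^{-2^n}$ (Theorem 8.2).

Thus, unless NP $=$ ∃ℝ, the acceleration bound takes the problem out of NP. Neither the passing order nor any other short, efficiently checkable certificate can then show in general that a deadline is achievable.

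The proof treats the lateness of a robot as a real signal. A robot that slows down between two nearby crossings acts as a nonlinear gate on such signals, and compositions of this one gate produce a positive multiple of every rational quadratic form, up to third order.

Section II discusses related work and Section III states the problem. Sections IV and V analyze the gate, and Section VI places networks of gates on a grid. Section VII proves the completeness results, and Section VIII gives the two families of examples.

## II. Related Work

*Coordination without Inertia:* Ghrist, O'Kane, and LaValle [2] bound the number of Pareto optimal coordinations on roadmaps. Gregoire, Bonnabel, and de La Fortelle [3] identify passing orders with homotopy classes, within which a greedy motion is optimal. The closest complexity result is that of Dasler and Mount [4]: meeting deadlines is NP-complete for vehicles on horizontal and vertical lanes with a speed bound and no acceleration bound. They encode truth values as delays, carry them in complementary pairs, and pass them between crossing vehicles. We use these ideas with real values. Abrahamsen et al. [5] prove NP-completeness for restricted discrete problems with given paths.

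*Coordination with Dynamics:* Our model and the formulas for $\tau^{min}$ and $\tau^{max}$ come from Peng and Akella [1], [6]. Later approaches discretize time [7], reduce intersection safety to scheduling [8], or choose an order heuristically and then optimize the controls [9]. We know of no published ∃ℝ-hardness result for coordination along fixed paths.

*Existential Theory of the Reals:* The class ∃ℝ consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over $\mathbb R$. Their complements form ∀ℝ, and NP $\subseteq$ ∃ℝ $\subseteq$ PSPACE; see [10], [11]. Miltzow and Schmiermann [12] prove ∃ℝ-hardness from exact addition together with one convex and one concave constraint. We take from them the idea of working at a scale where only second order Taylor coefficients matter. Their theorem does not apply directly, because our gate does not add exactly. The repeated squaring that we use to generate small numbers is standard [11].

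## III. Coordination Problem Review

### A. Schedules

A robot has a path of length $L$ and position $s(t)$ along it. A *motion* starts at rest at position $0$ at time $0$, ends at rest at position $L$, and satisfies $0\le\dot s\le v_{max}$ and $|\ddot s|\le a_{max}$. A *collision zone* is a pair of open intervals, called *collision segments*, on the paths of two robots. All input data are rational.

A *schedule* consists of a motion for each robot and a *timetable*. The timetable assigns to each endpoint of a collision segment a time at which the robot is at that endpoint. In each zone, the exit time of one robot must be at most the entry time of the other. The choice of the first robot in every zone is the *passing order*. The *completion time* $C$ is the time at which the last robot finishes. This is the problem of [1, Section IV], with no stopping assumption.

We study two decision problems.

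- DEADLINE: Given an instance and a rational $T$, is there a schedule with $C\le T$?
- OPTIMALITY: Given an instance and a schedule, specified by piecewise constant rational accelerations and rational switching times, is its completion time minimum?

*Lemma 3.1:* DEADLINE is in ∃ℝ and OPTIMALITY is in ∀ℝ, with or without a prescribed passing order.

*Proof:* Cut each motion at its timetable times. Consider a piece of duration $\tau$ with end speeds $v_s,v_e$. Its speed lies between
$$\max\{v_s-a_{max}t,\ v_e-a_{max}(\tau-t)\}\quad\text{and}\quad\min\{v_s+a_{max}t,\ v_e+a_{max}(\tau-t)\}.$$
Replace the speed by the median of these two functions and a constant in $[0,v_{max}]$. By the intermediate value theorem, some constant preserves the distance traveled, so the timetable remains valid. Each piece now has a bounded number of constant acceleration phases. The existence of such a schedule with $C\le T$, or with $C<T$, is an existential sentence of polynomial size. ■

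### B. Grid Instances

In a *grid instance*, the robots are axis-parallel unit squares with $v_{max}=a_{max}=1$. The center of each robot follows its own horizontal or vertical line segment, called a *street*. Every horizontal street crosses every vertical street, at distance at least $2$ from their ends. The *spacing* is the least distance between parallel streets, and always exceeds $2$ in this paper.

If two streets cross at positions $s$ and $s'$, the interiors of their robots overlap exactly on the zone $(s-1,s+1)\times(s'-1,s'+1)$. The zone constraints therefore describe collisions exactly.

The following is a special case of the convexity result of [1].

*Lemma 3.2:* If the spacing is at least $3$, the timetables of schedules with a given passing order and $C\le T$ form a convex set.

*Proof:* Every collision segment and collision-free segment has length $S\ge1\ge(v_s^2+v_e^2)/2$, so the robot can stop in it. The attainable traversal times are exactly those with $\tau\ge S+\frac12(1-v_s)^2+\frac12(1-v_e)^2$. These constraints are convex in the times and speeds, and all other constraints are linear. Project out the speeds. ■

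From now on, $v_{max}=a_{max}=1$ and $0<\varepsilon<1$ is fixed.

## IV. Delay Propagation by a Single Robot

The *delay* of a robot is $D=t-s(t)$. It is nondecreasing, since $\dot D=1-\dot s$. The acceleration bound gives the following fact.

> (∗) If the speed is $u$ at either end of a time interval in which the robot travels distance at least $1$, then the delay grows by at least $(1-u)^2/2$ in that interval.

Indeed, the interval has duration at least $1$, and $1-\dot s\ge1-u-t$ at time distance $t$ from that end. Applying (∗) at the start and at the goal gives
$$\tfrac12\le D\le C-L-\tfrac12\qquad\text{at all positions in }[1,L-1].\tag{1}$$

Certain entry points of collision segments will be called *input ports*, and certain exit points *output ports*. Each port has a *nominal delay* $d\in(0,2)$. Its *signal* is $D-d$, evaluated at the timetable time. We use two kinds of robots, defined relative to a deadline $T$.

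### A. Relays

A *relay with range* $[l,u]\subseteq[-\frac18,\frac18]$ has path length $T-1-(u-l)$ and nominal delay $\frac12-l$ at every port.

*Lemma 4.1:* If a relay finishes by time $T-\theta$, its signals are nondecreasing along its path and lie in $[l,u-\theta]$. For each $y\in[l,u]$, it has a motion with all signals equal to $y$ that finishes at time $T-(u-y)$.

*Proof:* The first claim follows from (1) and the monotonicity of $D$. For the second, wait for time $y-l$ and then move as fast as possible. ■

### B. Gates

Let $0<m<v<1$ be rationals, to be fixed in Section V. Put $w=1-v$ and $S=v^2-m^2$.

A *gate* has path length $T-3$ and ports $0,1,2,3$ at positions $\sigma_0<\sigma_1<\sigma_2<\sigma_3$ in $[1,L-1]$, where
$$\sigma_1-\sigma_0\ge1,\qquad\sigma_2-\sigma_1=S,\qquad\sigma_3-\sigma_2\ge1.$$
Ports $0$ and $2$ are inputs, and ports $1$ and $3$ are outputs.

In its nominal motion, the gate brakes from full speed, passes $\sigma_1$ at speed $v$, and reaches speed $m$. It then accelerates, passes $\sigma_2$ at speed $v$, and returns to full speed. Accordingly, its nominal delays are
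$$d_0=1,\quad d_1=d_0+\tfrac{w^2}2,\quad d_2=d_1+2(v-m)-S,\quad d_3=d_2+\tfrac{w^2}2=1+(1-m)^2.$$

For small $p,q$, define
$$\nu(p)=1-\sqrt{w^2+2p},\qquad\tilde m(p,q)=\sqrt{\tfrac12\big(\nu(p)^2+\nu(q)^2\big)-S},$$
$$h(p,q)=\nu(p)+\nu(q)-2\tilde m(p,q)-2(v-m).$$
Braking from speed $1$ to speed $\nu(p)$ adds delay $w^2/2+p$. The quantity $2(v-m)+h(p,q)$ is $\tau^{max}$ for a segment of length $S$ with end speeds $\nu(p)$ and $\nu(q)$.

We have $h(0,0)=0$ and $\partial_ph(0,0)=\partial_qh(0,0)=1/\mu$, where $\mu=mw/(v-m)>0$. By the implicit function theorem, the equation
$$z=h\big(-y,\ G(y,z)-z\big)\tag{2}$$
defines an analytic function $G$ near the origin with $G(0,0)=0$. Its linear part is $y+\kappa z$, where $\kappa=1+\mu$. Put
$$\Gamma(y_0,y_1,y_2)=y_1+G(y_0-y_1,\ y_2-y_1).$$
The linear part of $\Gamma$ is $y_0-\kappa y_1+\kappa y_2$.

We can therefore choose a rational $\rho\in(0,\frac18]$ such that the following hold for $(y_0,y_1,y_2,y_3)\in[-\rho,\rho]^4$, with $p=y_1-y_0$ and $q=y_3-y_2$:

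- $\Gamma$ is analytic, increasing in $y_0$ and $y_2$, and decreasing in $y_1$.
- Both $\nu(p)$ and $\nu(q)$ lie strictly between $\tilde m(p,q)>0$ and $1$.
- The numbers $h(p,q)-(y_2-y_1)$ and $y_3-\Gamma(y_0,y_1,y_2)$ have the same sign.

*Lemma 4.2:* Let $(y_0,y_1,y_2,y_3)\in[-\rho,\rho]^4$.

(a) Suppose a gate has signals at least $y_0,y_2$ at ports $0,2$ and at most $y_1,y_3$ at ports $1,3$. Then $y_3\ge\Gamma(y_0,y_1,y_2)$.

(b) If $y_3=\Gamma(y_0,y_1,y_2)$, the gate has a motion with exactly these signals that finishes before $T$. Its passage times through $[1,L-1]$ depend continuously on the signals.

*Proof:* (a) The delay grows by at most $w^2/2+p$ between ports $0$ and $1$. By (∗), the speed at port $1$ is at least $\nu(p)$. Likewise, the speed at port $2$ is at least $\nu(q)$.

Squared speed changes by at most $2$ per unit distance. At position $\sigma_1+\xi$, for $0\le\xi\le S$, it is therefore at least
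$$\max\{\nu(p)^2-2\xi,\ \nu(q)^2-2(S-\xi)\}.$$
This is the squared speed of the profile that brakes from $\nu(p)$ to $\tilde m(p,q)$ and then accelerates to $\nu(q)$. Hence the time between ports $1$ and $2$ is at most $2(v-m)+h(p,q)$.

By hypothesis, that time is at least $S+d_2-d_1+y_2-y_1=2(v-m)+y_2-y_1$. Thus $y_2-y_1\le h(p,q)$, which gives the claim.

(b) Wait for time $\frac12+y_0$ and accelerate to full speed. Brake at full rate so as to pass $\sigma_1$ at speed $\nu(p)$, follow the profile just described, and continue accelerating to full speed. The slowdown stays within distance $\frac12$ of $[\sigma_1,\sigma_2]$, and all bounds in (a) hold with equality. Finally, brake to rest at the goal.

The finishing time is $L+d_3+y_3+\frac12<T$. The motion depends continuously on the signals and has positive speed on $[1,L-1]$, so its passage times are continuous. ■

## V. Curvature Properties of the Gate

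A gate can be used in two ways. With $y_1=0$, it computes $G(y_0,y_2)$. With $y_0=y_2=0$, it chooses a value $x$ at port $1$ and outputs
$$\varphi(x)=\Gamma(0,x,0)=x+G(-x,-x)$$
at port $3$.

A *formula* is an expression built from $0$, variables $x_i$, and terms $\varphi(x_i)$ by repeated application of $G$. It defines an analytic function near the origin that vanishes at the origin. We write $O_k$ for terms of order at least $k$.

*Lemma 5.1:* There are rationals $a>0$, $b$, and $c$ such that
$$G(y,z)=y+\kappa z+ay^2+byz-cz^2+O_3.$$
For fixed $v$, as $m\to0$,
$$(\kappa,a,b,c)\to\Big(1,\ \frac1{vw^2},\ 0,\ \frac w{4v}\Big).$$

*Proof:* Write $\nu(p)=v+\delta_1$ and $\nu(q)=v+\delta_2$. Expanding $\tilde m$ gives
$$h=-\frac{v-m}m(\delta_1+\delta_2)-\frac{\delta_1^2+\delta_2^2}{2m}+\frac{v^2(\delta_1+\delta_2)^2}{4m^3}+O_3.$$
Substitute $\delta_1=-p/w+p^2/(2w^3)+O_3$, and similarly for $\delta_2$. Then
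$$\mu h=(p+q)-A(p^2+q^2)+B(p+q)^2+O_3,$$
where
$$A=\frac{1-m}{2w^2(v-m)},\qquad B=\frac{v^2}{4m^2w(v-m)}.$$
Solving (2) to second order gives
$$G-z=y+\mu z+A\big(y^2+(y+\mu z)^2\big)-B\mu^2z^2+O_3.$$
Thus $a=2A$, $b=2A\mu$, and $c=(B-A)\mu^2$. The limits follow from $\mu\to0$ and $B\mu^2=v^2w/(4(v-m)^3)$. ■

In particular,
$$U(y):=G(y,0)=y+ay^2+O_3,\qquad V(z):=G(0,z)=\kappa z-cz^2+O_3,$$
$$\varphi(x)=-\kappa x+(a+b-c)x^2+O_3.$$
For small $m$, the map $V$ is slightly concave. Iterating it overcomes the convex terms.

*Lemma 5.2:* We can choose $v$ and $m$ so that $S>1-\varepsilon$ and some formula $F_-$ satisfies $F_-(x)=-\gamma_-x^2+O_3$ with $\gamma_->0$.

*Proof:* Choose $v$ with $v^2>1-\varepsilon$, and let $k=\lceil4/w^3\rceil$. With exponents denoting iteration, put
$$F_-(x)=G\big(V^{k+2}(x),\ V^k(\varphi(x))\big).$$
Its linear coefficient is $\kappa^{k+2}-\kappa^{k+2}=0$.

Its quadratic coefficient is a polynomial in $\kappa,a,b,c$. When $\kappa=1$ and $b=0$, the two arguments of $G$ are $x-(k+2)cx^2+O_3$ and $-x+(a-(k+1)c)x^2+O_3$. The polynomial then equals $2a-2(k+2)c$. Hence, as $m\to0$, the coefficient tends to
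$$\frac2{vw^2}-\frac{(k+2)w}{2v}<0.$$
Take $m$ small enough that the coefficient is negative and $v^2-m^2>1-\varepsilon$. ■

Fix these $v$ and $m$, and then $\rho$. They depend only on $\varepsilon$.

*Theorem 5.3:* For every rational quadratic form $Q$, some formula in the same variables equals $\lambda Q+O_3$, with $\lambda>0$ rational.

*Proof:* Call such a form $Q$ *realizable*.

1) *Adders.* We have $G(V(y),z)=\kappa(y+z)+O_2$. Compose this operation in a complete binary tree, repeating inputs and padding with zeros. For any positive rational weights $c_i$, this gives an expression equal to $\lambda\sum c_iy_i+O_2$, with $\lambda>0$ rational. Call it an *adder*. On inputs of order two, its error has order four. Realizable forms are therefore closed under positive rational combinations.

2) *Squares of linear forms.* Let $\ell$ be $x_i$, $x_i+x_j$, or $x_i-x_j$. Adders applied to variables and their images under $\varphi$ give formulas $f,g$ whose linear parts are positive rational multiples of $\ell$ and $-\ell$. Choose an adder $\Sigma$ such that $\Sigma(f,g)$ has no linear part. Its quadratic part $Q_0$ involves only the variables of $\ell$. Since $U^k(y)=y+kay^2+O_3$,
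$$\Sigma(U^k(f),g)=Q_0+k\gamma\ell^2+O_3,$$
where $\gamma>0$ does not depend on $k$.

3) *Monomials.* For large $k$, step 2 realizes $x_i^2$. It also realizes forms in $x_i,x_j$ whose mixed coefficient has either sign. Lemma 5.2 realizes $-x_i^2$. By step 1, we can cancel the diagonal terms and realize $\pm x_ix_j$. Every rational quadratic form is a positive rational combination of these signed monomials. ■

## VI. Evaluating Formulas on a Grid

Let $f_1,\dots,f_N$ be formulas in $x_1,\dots,x_n$, each with outermost operation $G$. A rational box $X=\prod[l_i,u_i]$ is *admissible* if every $x_i$, every $\varphi(x_i)$, and every subformula takes values in $(-\rho,\rho)$ on $X$. For such a box, we construct a grid instance that expresses the conditions $x\in X$ and $f_j(x)\le0$.

### A. The Network

A *link* $R\to R'$ joins an output port of robot $R$ to an input port of robot $R'$. It is *satisfied* if the output signal is at most the input signal. A *wire* is a tree of linked relays with a common range. A *zero wire* has range $[0,\rho]$ and receives no input.

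We use the following gates.

- **One gate for each variable $x_i$.** Separate zero wires feed ports $0$ and $2$. Port $1$ feeds the wire of $x_i$, with range $[l_i,u_i]$. Port $3$ feeds the wire of $\varphi(x_i)$, with range $[-\rho,\rho]$.
- **One gate for each occurrence $G(g,g')$.** The wires of $g$ and $g'$ feed ports $0$ and $2$, with a new zero wire for each occurrence of $0$. Port $1$ feeds a *cap wire*, which has range $[-\rho,0]$ and feeds nothing. Port $3$ feeds the wire of this occurrence. That wire has range $[-\rho,0]$ if the occurrence is an entire formula $f_j$, and $[-\rho,\rho]$ otherwise.

Each robot gets an integer *level*, and every link increases the level by one. Variable gates have level $0$. The gate of a subformula of height $j\ge1$ has level $5j$.

A zero wire is a chain of two relays. Every other wire starts with a chain of two relays, from whose second relay a separate chain runs to each port that the wire feeds. The levels determine the lengths of these further chains, and each has at least two relays. The network has polynomial size. For a gate $R$, let $R_i$ denote the relay linked to its port $i$.

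### B. The Layout

Every two perpendicular streets cross. We must arrange that only linked robots arrive at their crossing at nearly the same time.

*Lemma 6.1:* In polynomial time, one can construct an integer $T$ and a grid instance of spacing $2+S$ whose robots are the relays and gates of the network, with the following property. Motions that finish by $T$, with times assigned to the segment endpoints, form a schedule if and only if all links are satisfied. All such schedules have the same passing order, which is computed with the instance. The coordinates and $T$ are polynomially bounded in the number of robots.

*Proof:*

1) *Junctions.* Give each robot two formal ends, a *tail* and a *head*. For each link $R\to R'$, join the head of $R$ to the tail of $R'$. Call the connected classes of ends *junctions*.

A relay has at most one incoming link, and a relay that feeds a gate has only one outgoing link. So every link has an end that belongs to no other link, and each junction is a star. In particular, the head of $R$ and the tail of $R'$ share a junction only if $R\to R'$.

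No two robots have the same pair of junctions. Indeed, only the relays $R_0,R_2$ of a gate share a head junction, and their tail junctions differ.

For a robot of level $k$, give its tail junction level $k$ and its head junction level $k+1$.

2) *Heights.* For integer heights $\eta$ on the junctions, put $W_R=\eta(\text{head of }R)-\eta(\text{tail of }R)$. We choose $\eta$ so that:

- (H1) $W_{R_1}+W_{R_2}=0$ for every gate $R$.
- (H2) Distinct junctions have distinct heights, and $W_R\pm W_{R'}\ne0$ for $R\ne R'$, except as required by (H1).
- (H3) $W_{R'}+W_{R''}>0$ whenever $R'\to R\to R''$, unless $R$ is a gate and $(R',R'')=(R_2,R_1)$.

Each equation in (H1) involves four junctions at consecutive levels. These quadruples are disjoint for different gates. Each linear form in (H2) is nonzero and involves at most four junctions. If it vanished on all solutions of (H1), it would therefore be a multiple of a single equation. Its two robots would pair the four junctions by consecutive levels, so they would be $R_1$ and $R_2$, with the plus sign. This is the excluded case.

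Use (H1) to eliminate the height of the head of each $R_1$. The forms in (H2), say $\Phi$ in number, remain nonzero. Choose the free heights one at a time from $\{0,\dots,\Phi\}$. Each form excludes at most one value of its last variable, so we obtain $\eta_1$ satisfying (H1) and (H2), with $|\eta_1|\le3\Phi$.

Next, let $\eta_0$ be the level, increased by one at the tail of each $R_2$ and decreased by one at the head of each $R_1$. Under $\eta_0$, these relays have $W=0$ and all other robots have $W\ge1$. The relays $R_2$ and $R_1$ have levels $-1$ and $1$ modulo $5$. Two of them are thus two links apart only in a path $R_2\to R\to R_1$. Hence $\eta_0$ satisfies (H1) and (H3).

Every form above has absolute value at most $12\Phi$ at $\eta_1$. Therefore $\eta=(12\Phi+1)\eta_0+\eta_1$ satisfies all three conditions.

3) *Offsets.* Assign a number $\alpha_R$ to each tail and $\beta_R$ to each head, equal to $200$ times the height of the junction plus an offset. For each link $R\to R'$, with nominal delays $d$ at the output and $d'$ at the input, require
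$$\alpha_{R'}-\beta_R=2+d-d'\in(0,4).\tag{3}$$
Giving the center of each star offset zero achieves this with offsets of absolute value less than $4$.

Put $\omega_R=(\beta_R-\alpha_R)/2$ and $\pi_R=(\alpha_R+\beta_R)/2$. For each gate, shift all offsets in the head junction of $R_1$ by a common amount so that
$$\omega_{R_1}+\omega_{R_2}=-2-S.\tag{4}$$
By (H1), this amount has absolute value less than $22$. The shift preserves (3) and does not affect (4) for other gates.

All offsets now have absolute value less than $26$. Apart from the sums in (4), every $\omega_R\pm\omega_{R'}$ with $R\ne R'$ therefore has absolute value greater than $48$ and the same sign as $W_R\pm W_{R'}$. Also, $|\alpha_{R'}-\beta_R|>148$ unless $R\to R'$.

4) *Streets.* Let $e_k$ be the vector $(1,0)$ rotated counterclockwise by $k$ right angles. A robot $R$ of level $k$ starts at $-\pi_Re_k-\omega_Re_{k+1}$ and moves in direction $e_k$. The distance between two parallel streets is one of the numbers $|\omega_R\pm\omega_{R'}|$. It is $2+S$ for each pair $R_1,R_2$, and greater than $48$ otherwise.

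Name any two perpendicular robots $R,R'$ so that their directions are $e_k,e_{k+1}$. Their streets cross at positions
$$s=\pi_R+\omega_{R'},\qquad s'=\pi_{R'}-\omega_R,\qquad\text{so that}\quad s'-s=\alpha_{R'}-\beta_R.\tag{5}$$
Add a common integer to all $\alpha_R$ and $\beta_R$ so that every crossing position is at least $2$. Choose an integer $T$ exceeding all crossing positions by at least $5$, and give the streets the lengths specified in Section IV. This is a grid instance, and all numbers can be taken polynomially bounded.

For a link $R\to R'$, put the output port at $s+1$ and the input port at $s'-1$. If $R'\to R\to R''$, then by (5) the crossing of $R$ with $R''$ lies $\omega_{R'}+\omega_{R''}$ beyond its crossing with $R'$. By (H3), the input of a relay precedes its outputs. By (H3) and (4), the ports of a gate have the required order and separations, including $\sigma_2-\sigma_1=S$.

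5) *Collisions.* Suppose all motions finish by $T$. By (1), every delay at an endpoint of a collision segment lies in $[\frac12,\frac52]$.

For unlinked perpendicular robots, $|s'-s|>148$. Their zone constraint holds automatically, in the order determined by the sign of $s'-s$.

For a link $R\to R'$, we have $s'>s$. Robot $R'$ exits no earlier than $s'+\frac32$, and $R$ enters no later than $s+\frac32$. So $R'$ cannot go first. If the output and input signals are $y$ and $y'$, then $R$ goes first exactly when
$$s+1+d+y\le s'-1+d'+y'.$$
By (3) and (5), this says $y\le y'$. ■

### C. Correctness

Define the *value* of a zero wire to be $0$. The value of any other wire is the signal at the input port of its first relay. A schedule *encodes* the vector $x$ of values of the variable wires. This vector is an affine function of the timetable.

*Theorem 6.2:* For an admissible box $X$, the instance of Lemma 6.1 has the following properties.

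(a) A schedule with $C\le T-\theta$, where $\theta\ge0$, encodes a point $x\in X$ with $f_j(x)\le-\theta$ for all $j$.

(b) Every $x\in X$ with all $f_j(x)\le0$ is encoded by a schedule with $C=T$, whose timetable depends continuously on $x$.

(c) If moreover all $f_j(x)<0$ and all $x_i<u_i$, that timetable is a limit of timetables of schedules with $C<T$.

*Proof:* (a) By Lemmas 4.1 and 6.1, the value of a wire lies in its range. It is at least the signal of the port feeding the wire, and at most the signal of every port that the wire feeds. Thus $x\in X$, and Lemma 4.2(a) applies to the four wire values at each gate.

At a variable gate, it shows that the wire of $\varphi(x_i)$ has value at least $\varphi(x_i)$. Cap wires have value at most $0$. By induction and the monotonicity of $\Gamma$, the wire of $G(g,g')$ has value at least
$$\Gamma(g(x),0,g'(x))=G(g(x),g'(x)).$$
Finally, the wire of $f_j$ has value at most $-\theta$ by Lemma 4.1.

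(b) Assign $0$ to the zero wires and cap wires. Assign to each other wire the value of its expression at $x$. All values lie in their ranges. The motions of Lemmas 4.1 and 4.2(b) satisfy all links with equality, and their timetable is continuous in $x$. All robots finish by $T$, and the relays of cap wires finish exactly at $T$.

(c) Assign $-\theta$ to the cap wires instead, and recompute the outputs of successive gates using $\Gamma$. For small $\theta>0$, continuity keeps every wire value in its range and strictly below the upper limit. All robots then finish before $T$. Let $\theta\to0$. ■

## VII. Complexity of Global Optimality

We use two published facts about planar point sets. A *sign pattern* assigns $\chi_{ijk}\in\{+1,-1\}$ to each triple $1\le i<j<k\le n$. It is *realizable* if there are points $P_1,\dots,P_n\in\mathbb R^2$ with
$$\chi_{ijk}\det(P_j-P_i,\ P_k-P_i)>0\qquad\text{for all }i<j<k.$$

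- Deciding realizability is ∃ℝ-complete (Mnëv [13] and Shor [14]; see [11]).
- Every realizable pattern has a realization with integer coordinates in $[1,H]$, where $H=2^{2^{c_0n}}$ for an absolute integer constant $c_0$ (Goodman, Pollack, and Sturmfels [15]).

Theorem 5.3 evaluates each determinant only up to a cubic error. To absorb this error, we give each coordinate $x_i$ a companion variable $z_i$.

Let $\Delta(x)$ be the determinant above, viewed as a quadratic form in the six coordinates of three points. Put
$$Q^\pm(x,z)=\mp\Delta(x)+\sum_{i=1}^6(x_iz_i+z_i^2).$$

*Lemma 7.1:* There are formulas $f^+,f^-,g$ and positive rationals $\lambda^\pm,K,K',r$, with $1\le K\le K'\le1/r$, such that the boxes with all ranges $[0,r]$ are admissible, and on these boxes:

(i) $|f^\pm/\lambda^\pm-Q^\pm|\le K\sum_{i=1}^6(x_i^3+z_i^3)$.

(ii) If $g(x,z)\le0$, then $z\ge2Kx^2$.

(iii) If $z\ge K'x^2$ and $z>0$, then $g(x,z)<0$.

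*Proof:* Theorem 5.3 and Taylor's theorem give $f^\pm$, $\lambda^\pm$, and $K$ satisfying (i) for small nonnegative arguments.

Theorem 5.3 also gives a formula $F_+(x)=\gamma x^2+O_3$ with $\gamma>0$. Applying $V$ multiplies $\gamma$ by $\kappa>1$, so we may assume $\gamma\ge8K\kappa^2$. Put $g(x,z)=G(F_+(x),\varphi(z))$. Near the origin,
$$G(y,y')=(1+o(1))\,y+(\kappa+o(1))\,y'.\tag{6}$$
Hence, for small $x,z\ge0$,
$$\tfrac12\gamma x^2-2\kappa^2z\le g(x,z)\le2\gamma x^2-\tfrac12\kappa^2z.$$
This gives (ii), and (iii) with $K'=5\gamma/\kappa^2$. Finally, take $r$ small enough. ■

These three formulas and all the constants depend only on $\varepsilon$. They are fixed parts of the reductions below.

Given a sign pattern $\chi$, introduce $2n$ coordinate variables and their $2n$ companions, all with range $[0,r]$. Let $\mathcal F_\chi$ consist of $g(x_i,z_i)$ for each coordinate and, for each triple of points, the formula $f^+$ or $f^-$ prescribed by its sign. This system has two properties.

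*Soundness.* Suppose all formulas of $\mathcal F_\chi$ are nonpositive. By (ii), $x_iz_i\ge2Kx_i^3$. Also $z_i^2\ge Kz_i^3$, because $Kr\le1$. So (i) gives, for each triple,
$$\pm\Delta\ \ge\ -f^\pm/\lambda^\pm+K\sum x_i^3,\tag{7}$$
where the sum runs over the six coordinates of the triple. Therefore $\chi$ is realizable if, in addition, all formulas are negative or all coordinates are positive.

*Completeness.* Suppose $\chi$ is realizable. Scale an integer realization in $[1,H]^2$ by a factor
$$0<\delta\le\delta_0:=\frac r{25H^3}$$
to obtain $x$, and put $z_i=K'x_i^2$. Then $0<z_i\le x_i<r$, and $g(x_i,z_i)<0$ by (iii). For each triple, $\pm\Delta\ge\delta^2$. Each of $x_iz_i$, $z_i^2$, $Kx_i^3$, and $Kz_i^3$ is at most $K'\delta^3H^3$. Hence
$$f^\pm/\lambda^\pm\le-\delta^2+24K'\delta^3H^3<0.\tag{8}$$

*Theorem 7.2 (Complexity Result I):* DEADLINE is ∃ℝ-complete. For every fixed $0<\varepsilon<1$, it remains so for grid instances of spacing at least $3-\varepsilon$ whose coordinates are polynomially bounded and have a fixed common denominator. This holds with a free or a prescribed passing order.

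*Proof:* Membership is Lemma 3.1. For hardness, extend $\mathcal F_\chi$ by variables $\xi_0\in[r/2,r]$ and $\xi_1,\dots,\xi_M\in[0,r]$. Add the formulas $g(\xi_{j-1},\xi_j)$ for $1\le j\le M$, and $g(\xi_M,x_i)$ for every coordinate $x_i$. Choose $M=O(n)$ so that $2^{-2^M}\le\delta_0$.

If all formulas are nonpositive, then (ii) makes every $\xi_j$ and every $x_i$ positive. By (7), $\chi$ is realizable.

Conversely, suppose $\chi$ is realizable. Take the solution in (8) with $\delta=\delta_0$, and put $\xi_0=r/2$ and $\xi_j=K'\xi_{j-1}^2$. This sequence is positive and decreasing, and $K'\xi_j\le2^{-2^j}$. Thus $K'\xi_M^2\le\delta_0\le x_i$, and all added formulas are negative by (iii).

By Theorem 6.2, the resulting grid instance meets the deadline $T$ exactly when $\chi$ is realizable. Its spacing is $2+S>3-\varepsilon$. Its nominal delays, ranges, and offsets come from a fixed finite set of rationals, which gives the common denominator. Only one passing order can meet the deadline, and Lemma 6.1 computes it. Supplying that order does not change the answer. ■

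*Theorem 7.3 (Complexity Result II):* OPTIMALITY is ∀ℝ-complete, under the same restrictions. In the hard instances, either the given schedule is globally optimal, or its timetable is a limit of timetables of strictly faster schedules.

*Proof:* Membership is Lemma 3.1. Apply Theorem 6.2 to $\mathcal F_\chi$ itself. Every formula vanishes at the origin, so part (b) gives a schedule with $C=T$ in which all signals are zero. Its accelerations lie in $\{-1,0,1\}$, and its switching times are rational because $v$ and $m$ are rational. This is the given schedule.

If a faster schedule exists, part (a) makes all formulas negative. Then $\chi$ is realizable by (7).

If $\chi$ is realizable, then (8) and part (c) give faster schedules. Letting $\delta\to0$ and using the continuity in part (b), we can make their timetables approach the given one.

So the given schedule is optimal exactly when $\chi$ is not realizable. ■

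In particular, testing local optimality in the space of timetables is also ∀ℝ-hard.

Theorem 7.2 limits exact reformulations in any choice of variables. A polynomial time reduction of DEADLINE to mixed integer linear feasibility would give NP $=$ ∃ℝ. Semidefinite feasibility lies in ∀ℝ by Ramana's theorem of the alternative [16]. A polynomial time reduction of even the fixed order problem to semidefinite feasibility would therefore give ∃ℝ $=$ ∀ℝ.

## VIII. Examples

The following results need no complexity assumption. The first shows that the constant $3$ in Lemma 3.2 is sharp.

*Theorem 8.1:* Let $0<\varepsilon<1$, and let $\mathcal K$ be a nonempty finite simplicial complex. There is a grid instance of spacing at least $3-\varepsilon$ whose optimal schedules all have the same passing order, and whose set of optimal timetables has a retract homeomorphic to $\mathcal K$.

*Proof:* After barycentric subdivision, a set of vertices of $\mathcal K$ spans a simplex exactly when its members are pairwise adjacent. If there are $n$ vertices, we can then identify $\mathcal K$ with the zero set in $[0,1]^n$ of
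$$\Pi(\xi)=\Big(\sum_i\xi_i-1\Big)^2+\sum_{i<j\text{ nonadjacent}}\xi_i\xi_j.$$
A compact polyhedron is a retract of some neighborhood. So for a small rational $\zeta>0$, the set $Y=\{\xi\in[0,1]^n:\Pi(\xi)\le2\zeta\}$ retracts onto $\mathcal K$.

Apply Theorem 5.3 to the quadratic form $x_0^2\big(\Pi(x/x_0)-\zeta\big)$, obtaining a formula $f$ and a factor $\lambda$. For small rational $\delta>0$, the box $\{\delta\}\times[0,\delta]^n$ is admissible, and
$$\left|\frac{f(\delta,\delta\xi)}{\lambda\delta^2}-\big(\Pi(\xi)-\zeta\big)\right|\le\zeta\qquad\text{on }[0,1]^n.$$
Hence $f(\delta,\delta\xi)\le0$ holds on $\mathcal K$ and implies $\xi\in Y$.

Apply Theorem 6.2. A relay with range $\{\delta\}$ cannot finish before $T$, so the optimum is $T$. Parts (b) and (a), followed by the retraction, give continuous maps
$$\mathcal K\longrightarrow\{\text{optimal timetables}\}\longrightarrow Y\longrightarrow\mathcal K$$
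whose composition is the identity. ■

*Theorem 8.2:* Fix $0<\varepsilon<1$. For each $n\ge2$, there are an integer $T$ and a grid instance of spacing at least $3-\varepsilon$, with $O(n)$ robots and coordinates of $O(\log n)$ bits, whose optimal completion time $C^*$ satisfies
$$0<T-C^*\le2^{-2^n}.$$

*Proof:* Use variables $x_0,\dots,x_n\in[0,r']$, the formulas $G(x_{i+1},F_-(x_i))$ for $i<n$, and the formula $G(\varphi(x_n),0)$. Put $K''=\max\{4\kappa\gamma_-,2\kappa\}$. By (6), for a small fixed rational $r'\le1/(2K'')$, the box is admissible and
$$\tfrac12x_{i+1}-2\kappa\gamma_-x_i^2\le G(x_{i+1},F_-(x_i))\le2x_{i+1}-\tfrac12\kappa\gamma_-x_i^2,$$
$$-2\kappa x_n\le G(\varphi(x_n),0)\le-\tfrac12\kappa x_n.$$

A positive sequence that starts below $r'$ and decreases fast enough makes all formulas negative. So $C^*<T$ by Theorem 6.2(c).

Conversely, let a schedule have $C=T-\theta$ with $\theta\ge0$. Part (a) gives $K''x_{i+1}\le(K''x_i)^2$ and $\theta\le K''x_n$. Since $K''x_0\le\frac12$, we get $\theta\le2^{-2^n}$.

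There are $n+1$ formulas of bounded size, so the network has $O(n)$ robots. The coordinates are polynomially bounded and have a fixed denominator, as in Theorem 7.2. ■

## IX. Conclusion

Exact minimum time coordination of forward-moving double integrator robots on fixed paths is ∃ℝ-complete in its decision form, even for identical robots on a street grid. On such grids, the stopping assumption of [1] marks a sharp boundary. At spacing $3$, each passing order gives a convex problem. Allowing any smaller spacing makes a single passing order as hard as general real polynomial feasibility.

Several questions remain. Our reductions use arbitrarily many robots and very small differences in completion time. They give no lower bound for a fixed number of robots or for approximation within a fixed tolerance. We have also not determined the exact complexity at spacing $3$. Finally, our gates compute quadratic forms only up to a cubic error. We do not know whether every real number field is generated by the optimal completion time of some rational instance.
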